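\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ux}{{\cU\to\cX}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pL}[1]{(\mathrm{L}_{#1})}
\newcommand{\pI}[1]{(\mathrm{I}_{#1})}
\newcommand{\pE}[1]{(\mathrm{E}_{#1})}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Input-to-State Stability\\
Implications in Contraction Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For control systems on $\bR^n$ with continuous inputs, whose vector field and
state and input Jacobians are jointly continuous, Kawano and Bullo related two
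Lyapunov conditions and two bounds of input-to-state stability (ISS) type, one
of each variational and the other incremental. We give a short proof of their
theorem with the same hypotheses and constants. The variational system and the
dynamics of a pair of trajectories are placed in one continuous family of
differential equations, which reduces the four properties to two. Finite escape
is recorded as the value $+\infty$ of a lower semicontinuous function. The
comparison lemma that integrates the Lyapunov inequalities then also carries the
variational bound over to the incremental one, and forward completeness follows
afterwards. No differentiability theorem for flows is invoked. The argument also
covers continuously differentiable discrete-time systems with a positive growth
factor.
\end{abstract}

\noindent\textbf{Keywords:} Contraction Theory; Input-to-State Stability;
Converse Lyapunov Theorems.

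\section{Introduction}

Contraction theory~\cite{LS98,FS14} infers how two trajectories move relative to
each other from the linearization along a single trajectory. When the
trajectories are driven by different inputs, the property of interest is
\emph{incremental input-to-state stability} (ISS)~\cite{An02}. The variational
and the incremental viewpoints each have their own trajectory bound and their
own kind of Lyapunov function, so there are four descriptions to compare.

Parts of this comparison are made in~\cite{An02,AJP16,WD20,DJB22,KBe24}, under
various hypotheses. Kawano and Bullo~\cite{KB26} recently related all four
descriptions for arbitrary norms on $\bR^n$, with a prescribed growth rate and
overshoot constant. They assume only that the inputs are continuous and that the
vector field and its state and input Jacobians are jointly continuous. Their
proof is the only one of the complete statement that we know. It rests on two
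preparatory results: a theorem on differentiating the flow with respect to the
input, and a lemma that excludes finite escape times.

This paper gives a simpler proof of the same theorem. First, we introduce a
family of \emph{secant systems} $\Sigma_h$, in which $\Sigma_0$ is the
variational system and $\Sigma_1$ describes a pair of trajectories. The
derivative of the flow comes from continuity in $h$, and the two Lyapunov
characterizations become a single statement. Second, we pass from the
variational bound to the incremental bound without knowing that solutions exist
for all time, by reusing the comparison lemma that the Lyapunov conditions
require anyway. Forward completeness is then immediate: a solution cannot escape
at time $T$, because it stays at a bounded distance from the solution that
passes through the origin at time $T$. Finally, we treat discrete-time systems
in the same way. Besides elementary facts on linear equations, we use only the
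textbook theorems on existence, uniqueness, continuation and continuous
dependence. Section~\ref{sec:ca} compares the proof with earlier ones and lists
the ideas that it borrows.

\medskip
\noindent\textit{Notation:} Norms $\|\cdot\|_\cX$ on $\bR^n$ and $\|\cdot\|_\cU$
on $\bR^m$ are fixed throughout. We write $\sD_x f$ and $\sD_u f$ for the
partial Jacobians of $f(t,x,u)$, and $\|\sD_u f\|_\ux\in[0,\infty]$ for the
supremum over $(t,x,u)$ of the induced norm of $\sD_u f(t,x,u)$. The upper right
Dini derivative is
$D^+\omega(s):=\limsup_{\eta\to0^+}(\omega(s+\eta)-\omega(s))/\eta$. In
continuous time, an \emph{input} is a continuous function $\bR\to\bR^m$.

\section{Input-to-State Stability Implications}

\subsection{Variational and Secant Systems}\label{sec:sec}

We study the system
\begin{equation}\label{eq:sys}
  \dot x=f(t,x,u),\qquad f:\bR\times\bR^n\times\bR^m\to\bR^n,
\end{equation}
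under the hypothesis of~\cite{KB26}.

\begin{assum}[Regularity]\label{asm:f}
The maps $f$, $\sD_x f$ and $\sD_u f$ are defined and jointly continuous on
$\bR\times\bR^n\times\bR^m$.
\end{assum}

Since $f$ is locally Lipschitz in $x$, solutions are unique. The maximal
solution with $x(t_0)=x_0$ and input $u$ is written $\phi(t,t_0,x_0,u)$. Along
such a solution $x(t)$, the variational system with input $\delta u$ is
\begin{equation}\label{eq:var}
  \dot{\delta x}=\sD_x f(t,x(t),u(t))\,\delta x+\sD_u f(t,x(t),u(t))\,\delta u(t),
  \qquad \delta x(t_0)=\delta x_0 .
\end{equation}
This equation is linear, so it has a unique solution for as long as $x(t)$
exists. We use the following standard facts; see
\cite[Theorems II.2.1, II.3.1 and V.2.1]{Ha02}.

\begin{prop}[Continuation and Continuous Dependence]\label{prop:ode}
Let $F:\bR\times\bR^d\times\bR\to\bR^d$ be continuous, and let the solution of
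$\dot z=F(t,z,p)$, $z(t_0)=z_0$, be unique for every $(t_0,z_0,p)$.
\begin{itemize}
\item[(a)] The maximal solution is defined on an open interval containing $t_0$.
If this interval has a finite right endpoint $T$, the solution is unbounded as
$t\to T^-$.
\item[(b)] The maximal solution is a continuous function of $(t,t_0,z_0,p)$ with
an open domain. Hence, if it exists on $[t_0,T]$, so do the solutions with nearby
$(z_0,p)$, and they converge to it uniformly on $[t_0,T]$ as their data converge.
\end{itemize}
\end{prop}

For $h\in\bR$, the \emph{secant system} $\Sigma_h$ has state $z=(x,\xi)$, input
$(u,w)$, and equations
\begin{equation}\label{eq:sec}
  \dot x=f(t,x,u),\qquad
  \dot\xi=\int_0^1\bigl(\sD_x f\,\xi+\sD_u f\,w\bigr)
  \Big|_{(t,\;x+\theta h\xi,\;u+\theta hw)}\,d\theta .
\end{equation}
For $h\ne0$, the integral equals $\bigl(f(t,x+h\xi,u+hw)-f(t,x,u)\bigr)/h$.
Therefore:
\begin{itemize}
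\item for $h\neq0$, the pair $(x,\xi)$ solves $\Sigma_h$ if and only if $x$ and
$x+h\xi$ solve~\eqref{eq:sys} with inputs $u$ and $u+hw$, respectively;
\item $\Sigma_0$ is~\eqref{eq:sys} together with~\eqref{eq:var}, where
$(\xi,w)=(\delta x,\delta u)$.
\end{itemize}
In both cases solutions are unique. For fixed inputs, the right-hand side
of~\eqref{eq:sec} is continuous in $(t,x,\xi,h)$, including at $h=0$. So
Proposition~\ref{prop:ode} applies with $p=h$, and it gives the following lemma.

\begin{lem}[First-Order Expansion]\label{lem:exp}
Let Assumption~\ref{asm:f} hold, and let $\phi(\cdot,t_0,x_0,u)$ exist on
$[t_0,T]$. For any $\delta x_0\in\bR^n$ and input $\delta u$, the solution on the
left below exists on $[t_0,T]$ for all small $h$, and
\begin{equation}\label{eq:exp}
  \phi(t,t_0,x_0+h\,\delta x_0,u+h\,\delta u)
  =\phi(t,t_0,x_0,u)+h\,\delta x(t)+o(h)
\end{equation}
uniformly in $t\in[t_0,T]$. Moreover, $\sD_{x_0}\phi$ exists, and
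$\delta x(t)=\sD_{x_0}\phi(t,t_0,x_0,u)\,\delta x_0$ when $\delta u=0$.
\end{lem}
\begin{proof}
See Section~\ref{pf:exp}.
\end{proof}

\subsection{Main Result}

Given $b\in\bR$, $k\ge1$ and $\ell\ge0$, set
\begin{equation}\label{eq:rho}
  \rho(t,t_0,\xi_0,w):=k\,\e^{b(t-t_0)}\|\xi_0\|_\cX
  +k\ell\int_{t_0}^t\e^{b(t-\tau)}\|w(\tau)\|_\cU\,d\tau .
\end{equation}

\begin{thm}[ISS-Type Implications; Kawano and Bullo~\cite{KB26}]\label{thm:main}
Let Assumption~\ref{asm:f} hold, and fix $b\in\bR$, $k\ge1$ and $\ell\ge0$.
Define four properties as follows.
\begin{itemize}
\item[(1)] (Infinitesimal contraction) Some jointly lower semicontinuous
$V:\bR\times\bR^n\times\bR^n\to\bR$ satisfies, for all $t,x,\delta x$ and all
inputs $u$,
\begin{gather*}
  \|\delta x\|_\cX\le V(t,x,\delta x)\le k\|\delta x\|_\cX,\\
  \limsup_{s\to0^+}
  \frac{V\bigl(t+s,\phi(t+s,t,x,u),\sD_x\phi(t+s,t,x,u)\delta x\bigr)
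  -V(t,x,\delta x)}{s}\le bV(t,x,\delta x).
\end{gather*}
\item[(2)] (Incremental Lyapunov function) Some jointly lower semicontinuous
$W:\bR\times\bR^n\times\bR^n\to\bR$ satisfies, for all $t,x,y$ and all inputs $u$,
\begin{gather*}
  \|x-y\|_\cX\le W(t,x,y)\le k\|x-y\|_\cX,\\
  \limsup_{s\to0^+}
  \frac{W\bigl(t+s,\phi(t+s,t,x,u),\phi(t+s,t,y,u)\bigr)-W(t,x,y)}{s}
  \le bW(t,x,y).
\end{gather*}
\item[(3)] (Variational bound) For all $t_0,x_0,\delta x_0$, all inputs
$u,\delta u$, and all $t\ge t_0$ at which the solution exists,
\[
  \|\delta x(t)\|_\cX\le\rho(t,t_0,\delta x_0,\delta u).
\]
\item[(4)] (Incremental bound) For all $t_0,x_0,y_0$, all inputs $u,v$, and all
$t\ge t_0$ at which both solutions exist,
\[
  \|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|_\cX\le\rho(t,t_0,y_0-x_0,v-u).
\]
\end{itemize}
Then
\begin{equation}\label{eq:imp}
\begin{gathered}
  \boxed{(1)\text{ and }\|\sD_u f\|_\ux\le\ell}
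  \;\Longrightarrow\;\boxed{(3)}\;\Longleftrightarrow\;\boxed{(4)}
  \;\Longrightarrow\;\boxed{(1)\text{ and }\|\sD_u f\|_\ux\le k\ell}\,,\\[1mm]
  \boxed{(1)}\;\Longleftrightarrow\;\boxed{(2)}\,.
\end{gathered}
\end{equation}
Each of (1)--(4) also implies that every solution of~\eqref{eq:sys} exists for
all $t\ge t_0$. In particular, the bounds in (3) and (4), when they hold, hold
for all $t\ge t_0$.
\end{thm}
\begin{proof}
See Section~\ref{pf:main}.
\end{proof}

\begin{rem}[Special Cases]
For $k=1$, the two ends of the first line of~\eqref{eq:imp} coincide, so every
implication in it is an equivalence. If $f$ does not depend on $u$, the four
properties are equivalent for every $k\ge1$.
\end{rem}

\subsection{Comparative Analyses}\label{sec:ca}

\noindent\textit{The proof in~\cite{KB26}:}
\begin{itemize}
\item There, differentiability of the flow in the initial state is taken as
known. The derivative in the input is then established with an exit time, a
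modulus of continuity and two Gr\"onwall estimates \cite[Section~5.1]{KB26}.
Here both derivatives are read off from the continuity of $\Sigma_h$ at $h=0$.

\item There, forward completeness must precede $(3)\Rightarrow(4)$, because the
derivative of the flow is integrated along a whole segment of data. It is proved
by differentiating the flow in its initial time and estimating a family of
restarted solutions \cite[Section~5.2]{KB26}. Here the order is reversed and that
lemma is not needed. Step~1 below allows solutions to escape and uses only a
one-sided derivative along the segment. Step~2 then rules out escape with one
comparison solution.

\item There, $V$ and $W$ are defined by two parallel constructions. Here they are
the cases $h=0$ and $h=1$ of one. Step~3 also explains how to join two continuous
inputs whose values do not match, a point left implicit
in~\cite[Section~5.3]{KB26}.
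\end{itemize}

\noindent\textit{Related results and borrowed ideas:}
\begin{itemize}
\item For $k=1$, incremental ISS is derived from contractivity in~\cite{DJB22}.
Converse contraction theorems appear in~\cite{AJP16,WD20}, with more smoothness
and bounded derivatives. In~\cite{KBe24}, each type of Lyapunov function is
constructed directly from the other.

\item The integral in~\eqref{eq:sec} is Hadamard's form of a difference quotient.
Lemma~\ref{lem:exp} is a version of its classical use in proving differentiability
of flows~\cite[Chapter~V]{Ha02}. Joining pairs of points to tangent vectors by
rescaling is also the idea behind the tangent groupoid~\cite{Co94}.

\item Following a path of initial conditions is the usual method of contraction
theory~\cite{LS98,FS14}. The real-valued case of Lemma~\ref{lem:cmp} with
$\beta=0$ is in~\cite{KB26}, and allowing the value $+\infty$ is customary in
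nonsmooth analysis~\cite{CLSW98}.

\item The supremum in Step~3 is the one used in~\cite{KB26}. It is of a classical
type~\cite{Yo66}; compare also the metric-like functionals that characterize
Lipschitz evolution operators~\cite{KTT15}. Step~4 is essentially the argument
of~\cite{KB26}.
\end{itemize}

\section{Discrete-Time Case}

Now let $t\in\bZ$, let inputs be arbitrary sequences in $\bR^m$, and consider
\begin{equation}\label{eq:dsys}
  x(t+1)=f(t,x(t),u(t)).
\end{equation}
The variational and secant systems are obtained from~\eqref{eq:var}
and~\eqref{eq:sec} by putting the state at time $t+1$ in place of each time
derivative. The bound~\eqref{eq:rho} becomes
\begin{equation}\label{eq:drho}
  \rho(t,t_0,\xi_0,w):=k\,b^{t-t_0}\|\xi_0\|_\cX
  +k\ell\sum_{\tau=t_0}^{t-1}b^{t-\tau-1}\|w(\tau)\|_\cU .
\end{equation}

\begin{thm}[Discrete-Time Implications; Kawano and Bullo~\cite{KB26}]\label{thm:disc}
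Let $f(t,\cdot,\cdot)$ be continuously differentiable for each $t\in\bZ$, and fix
$b>0$, $k\ge1$ and $\ell\ge0$. In (1) and (2), require lower semicontinuity for
each fixed $t$, and replace the two limit inequalities by
\begin{align*}
  V\bigl(t+1,f(t,x,u),\sD_x f(t,x,u)\delta x\bigr)&\le bV(t,x,\delta x),\\
  W\bigl(t+1,f(t,x,u),f(t,y,u)\bigr)&\le bW(t,x,y),
\end{align*}
for all $u\in\bR^m$. In (3) and (4), use~\eqref{eq:drho}. Then~\eqref{eq:imp}
holds for the system~\eqref{eq:dsys}.
\end{thm}
\begin{proof}
See Section~\ref{pf:disc}.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{pf:exp}

Take the initial state $(x_0,\delta x_0)$ and the input $(u,\delta u)$ in every
$\Sigma_h$. The solution of $\Sigma_0$ exists on $[t_0,T]$, and its second
component is $\delta x$. By Proposition~\ref{prop:ode}(b), the solution of
$\Sigma_h$ exists on $[t_0,T]$ for small $h$, and its second component tends to
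$\delta x$ uniformly. For $h\ne0$, that component is
\[
  \bigl(\phi(t,t_0,x_0+h\,\delta x_0,u+h\,\delta u)-\phi(t,t_0,x_0,u)\bigr)/h,
\]
which proves~\eqref{eq:exp}. For $\delta u=0$, the directional derivatives of
$\phi$ in $x_0$ are thus components of solutions of $\Sigma_0$. They are
continuous in $x_0$ by Proposition~\ref{prop:ode}(b), and the last claim
follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We apply one comparison lemma twice: along a segment of data and along time.

\begin{lem}[Comparison]\label{lem:cmp}
Let $\beta\in\bR$, and let $\omega:[a,c]\to\bR\cup\{+\infty\}$ be lower
semicontinuous with $\omega(a)<\infty$. If $D^+\omega(s)\le\beta\omega(s)$ at
every $s\in[a,c)$ where $\omega(s)$ is finite, then
$\omega(c)\le\e^{\beta(c-a)}\omega(a)$.
\end{lem}
\begin{proof}
For $\varepsilon>0$, let $g(s):=\e^{\beta(s-a)}(\omega(a)+\varepsilon(s-a))$, so
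that $g'>\beta g$. The set $\{\omega\le g\}$ is closed and contains $a$. Let $s$
be its largest element. If $s<c$, then for small $\eta>0$,
\[
  \omega(s+\eta)\le(1+\beta\eta)\,\omega(s)+o(\eta)
  \le(1+\beta\eta)\,g(s)+o(\eta)\le g(s+\eta),
\]
against the choice of $s$. So $\omega(c)\le g(c)$, and we let $\varepsilon\to0$.
\end{proof}

For $h\in\{0,1\}$, define three properties of $\Sigma_h$, where $z=(x,\xi)$.
\begin{itemize}
\item[$\pL{h}$] Some lower semicontinuous $U(t,z)$ satisfies
$\|\xi\|_\cX\le U(t,z)\le k\|\xi\|_\cX$, and $D^+U(t,z(t))\le bU(t,z(t))$ along
all solutions with $w=0$.
\item[$\pI{h}$] Every solution satisfies
$\|\xi(t)\|_\cX\le\rho(t,t_0,\xi(t_0),w)$ for all $t\ge t_0$ in its domain.
\item[$\pE{h}$] The same bound holds for the solutions with $w=0$.
\end{itemize}
By Section~\ref{sec:sec}, with $U=V$ for $h=0$ and $U(t,x,\xi)=W(t,x,x+\xi)$ for
$h=1$,
\[
  (1)=\pL{0},\qquad(2)=\pL{1},\qquad(3)=\pI{0},\qquad(4)=\pI{1}.
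\]

\paragraph{Step 1: $\pI{0}\Leftrightarrow\pI{1}$ and $\pE{0}\Leftrightarrow\pE{1}$.}
We prove the first equivalence. The second is the same argument with $w=0$
throughout. Fix $t_0,x_0,\xi_0,u,w$, abbreviate $\rho(t):=\rho(t,t_0,\xi_0,w)$,
and put
\[
  x^s(t):=\phi(t,t_0,x_0+s\xi_0,u+sw),\qquad s\in[0,1].
\]
Let $T\ge t_0$ be any time at which $x^0$ exists.

Assume $\pI{1}$. For small $s>0$ it gives $\|x^s(T)-x^0(T)\|_\cX\le s\rho(T)$.
Dividing by $s$ and using Lemma~\ref{lem:exp}, we obtain $\pI{0}$.

Assume $\pI{0}$. Let $J_s$ be the part of $[t_0,T]$ on which $x^s$ exists, and
define
\[
  \omega(s):=\sup_{t\in J_s}\bigl(\|x^s(t)-x^0(t)\|_\cX-s\rho(t)\bigr)
  \in\bR\cup\{+\infty\}.
\]
Then $\omega(0)=0$. By Proposition~\ref{prop:ode}(b) with $p=s$, a time $t$ that
shows $\omega(s)>\alpha$ shows the same for all nearby $s$. So $\omega$ is lower
semicontinuous. If $s<1$ and $\omega(s)<\infty$, then $x^s$ is bounded on $J_s$,
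and hence $J_s=[t_0,T]$ by Proposition~\ref{prop:ode}(a). Lemma~\ref{lem:exp},
applied along $x^s$ with $(\delta x_0,\delta u)=(\xi_0,w)$, and $\pI{0}$ now give
\[
  \|x^{s+\eta}(t)-x^s(t)\|_\cX\le\eta\rho(t)+o(\eta)
  \quad\text{as }\eta\to0^+,\text{ uniformly on }[t_0,T].
\]
By the triangle inequality, $\omega(s+\eta)\le\omega(s)+o(\eta)$.
Lemma~\ref{lem:cmp} with $\beta=0$ yields $\omega(1)\le0$, which is $\pI{1}$.

\paragraph{Step 2: $\pE{1}$ implies forward completeness.}
Suppose that a solution $x$ of~\eqref{eq:sys} with input $u$ has a finite escape
time $T$. The solution $y:=\phi(\cdot,T,0,u)$ exists in a neighborhood of $T$.
Choose $t_1<T$ at which both $x$ and $y$ exist. By $\pE{1}$,
\[
  \|x(t)-y(t)\|_\cX\le k\,\e^{b(t-t_1)}\|x(t_1)-y(t_1)\|_\cX,\qquad t\in[t_1,T).
\]
So $x$ is bounded near $T$, contrary to Proposition~\ref{prop:ode}(a). Hence
\eqref{eq:sys} is forward complete, and so are $\Sigma_0$ and $\Sigma_1$.

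\paragraph{Step 3: $\pL{h}\Leftrightarrow\pE{h}$ for $h\in\{0,1\}$.}
Given $\pL{h}$, apply Lemma~\ref{lem:cmp} with $\beta=b$ to $t\mapsto U(t,z(t))$.
This gives $\pE{h}$:
\[
  \|\xi(t)\|_\cX\le U(t,z(t))\le\e^{b(t-t_0)}U(t_0,z(t_0))
  \le k\,\e^{b(t-t_0)}\|\xi(t_0)\|_\cX .
\]

Conversely, assume $\pE{h}$. By Steps~1 and~2, $\Sigma_h$ is forward complete.
Write $Z(t,t_0,z_0,u)$ for its solution with input $(u,0)$, put
$N(x,\xi):=\|\xi\|_\cX$, and define
\begin{equation}\label{eq:U}
  U(t,z):=\sup_{r\ge0,\ v\text{ an input}}\ \e^{-br}N\bigl(Z(t+r,t,z,v)\bigr).
\end{equation}
Each term is continuous in $(t,z)$, so $U$ is lower semicontinuous. The choice
$r=0$ gives $U\ge N$, and $\pE{h}$ gives $U\le kN$. The Dini inequality follows,
on letting $t_1\to t_0^+$, from
\begin{equation}\label{eq:dpp}
  U(t_1,z_1)\le\e^{b(t_1-t_0)}U(t_0,z_0),
  \qquad\text{where } t_1>t_0 \text{ and } z_1=Z(t_1,t_0,z_0,u).
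\end{equation}

To prove~\eqref{eq:dpp}, fix $r$ and $v$. For small $\varepsilon>0$, let
$u_\varepsilon$ be the input that equals $u$ up to time $t_1-\varepsilon$, equals
$v$ from time $t_1$ on, and is affine in between. Put
$z_\varepsilon:=Z(t_1,t_0,z_0,u_\varepsilon)$. These inputs are uniformly bounded
near $t_1$, so the right-hand side of $\Sigma_h$ is bounded near $(t_1,z_1)$
independently of $\varepsilon$. The solution driven by $u_\varepsilon$ is
therefore within $O(\varepsilon)$ of $z_1$ at time $t_1-\varepsilon$ and moves by
$O(\varepsilon)$ up to time $t_1$. Thus $z_\varepsilon\to z_1$. By~\eqref{eq:U},
\[
  \e^{-br}N\bigl(Z(t_1+r,t_1,z_\varepsilon,v)\bigr)
  =\e^{-br}N\bigl(Z(t_1+r,t_0,z_0,u_\varepsilon)\bigr)
  \le\e^{b(t_1-t_0)}U(t_0,z_0).
\]
Letting $\varepsilon\to0$ and then taking the supremum over $r$ and $v$
gives~\eqref{eq:dpp}.

\paragraph{Step 4: The input gain.}
Assume $\pE{0}$ and $\|\sD_u f\|_\ux\le\ell$. Let $\Phi(t,\tau)$ be the transition
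matrix of~\eqref{eq:var}. By $\pE{0}$ started at $(\tau,x(\tau))$, its induced norm
is at most $k\,\e^{b(t-\tau)}$ for $t\ge\tau$. Taking norms in
\[
  \xi(t)=\Phi(t,t_0)\,\xi(t_0)
  +\int_{t_0}^t\Phi(t,\tau)\,\sD_u f(\tau,x(\tau),u(\tau))\,w(\tau)\,d\tau
\]
gives $\pI{0}$.

Conversely, $\pI{0}$ contains $\pE{0}$. Apply $\pI{0}$ with $\xi(t_0)=0$ and
constant inputs $u,w$, divide by $t-t_0$, and let $t\to t_0^+$. The result is
$\|\sD_u f(t_0,x_0,u)w\|_\cX\le k\ell\|w\|_\cU$. As $t_0,x_0,u,w$ are arbitrary,
$\|\sD_u f\|_\ux\le k\ell$.

\medskip
Steps~1 and~3 give
$(1)\Leftrightarrow\pE{0}\Leftrightarrow\pE{1}\Leftrightarrow(2)$ and
$(3)\Leftrightarrow(4)$. Step~4 supplies the other two implications
in~\eqref{eq:imp}. Each of the four properties implies $\pE{1}$, and hence forward
completeness by Step~2. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}\label{pf:disc}

Define $\pL{h}$, $\pI{h}$ and $\pE{h}$ as before, now with~\eqref{eq:drho} and the
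inequality $U(t+1,z(t+1))\le bU(t,z(t))$. Solutions exist for all $t\ge t_0$, so
Step~2 is not needed.

In Step~1, the chain rule shows that $s\mapsto x^s(t)$ is continuously
differentiable and that its derivative is the variational solution along $x^s$.
Differentiating at $s=0$ gives one direction, and integrating over $[0,1]$ gives
the other.

In Step~3, iterating the one-step inequality gives $\pL{h}\Rightarrow\pE{h}$. For
the converse, use~\eqref{eq:U} with integers $r\ge0$ and with $b^{-r}$ in place of
$\e^{-br}$. Lower semicontinuity and $N\le U\le kN$ follow as before. The value
$U(t+1,Z(t+1,t,z,u))$ is $b$ times the supremum defining $U(t,z)$, restricted to
$r\ge1$ and $v(t)=u(t)$. Hence it is at most $bU(t,z)$.

In Step~4, $\pE{0}$ bounds the induced norm of $\Phi(t,\tau)$ by $k\,b^{t-\tau}$.
Together with $\|\sD_u f\|_\ux\le\ell$, this gives $\pI{0}$ through
\[
  \xi(t)=\Phi(t,t_0)\,\xi(t_0)
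  +\sum_{\tau=t_0}^{t-1}\Phi(t,\tau+1)\,\sD_u f(\tau,x(\tau),u(\tau))\,w(\tau).
\]
Conversely, $\pI{0}$ contains $\pE{0}$, and with $\xi(t_0)=0$ and $t=t_0+1$ it
gives $\|\sD_u f\|_\ux\le k\ell$. \qed

\end{document}
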